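# How Many Mixture Components Does Variational Bayesian PCA Need for Optimal Dimensionality Recovery?

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical variational Bayesian (EVB) PCA discards some signals that are visible in the spectrum of the data, and this loss has been attributed to the factorized form of its posterior. We determine how much of the loss can be repaired by a mixture of $N$ arbitrary factorized distributions. We consider an $L\times M$ matrix with Gaussian noise in the limit $L/M\to\alpha\in(0,1]$. The true rank $H^*$ and the model rank $H\ge H^*$ are fixed, the priors and the noise variance are estimated, and dimensionality is counted by the singular values of order $\sqrt M$ in the posterior mean.

For every growth rate $\kappa=\lim(\log N)/L$, we obtain the limiting free energy and the sharp signal strength above which recovery is guaranteed. Subexponential mixtures leave the EVB threshold unchanged. The guarantee reaches the spectral limit if and only if $\kappa\ge H^*\kappa_*$, where $\kappa_*$ is a Marčenko–Pastur average of Wyner's common information. For square matrices, this amounts to about $1.698^{H^*L}$ components.

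**Keywords:** variational Bayesian learning, principal component analysis, mixture approximation, dimensionality recovery, common information

## 1. Introduction

Variational Bayesian (VB) PCA fits a factorization $BA^\top$ under a posterior in which $A$ and $B$ are independent. When the priors are also fitted, unnecessary components vanish. Nakajima, Tomioka, Sugiyama and Babacan (2015) located the threshold at which this method recovers the true rank of a large matrix: the weakest signal strength must reach a number $\underline\tau(\alpha)$. A signal separates from the noise spectrum already at the smaller strength $\sqrt\alpha$. In their Section 6.3, they suggested that the independence assumption causes this gap, and left the matter for future study.

A classical way to relax independence is to mix factorized distributions (Jaakkola and Jordan, 1998; Bishop et al., 1998). It is known that $N$ components lower the free energy by at most $\log N$; see Li et al. (2026, Proposition 2) for a recent statement. One principal component changes the free energy by an amount of order $L$, so this bound settles the leading-order free energy when $\log N=o(L)$. It excludes no threshold when $\log N$ is a positive multiple of $L$, however small, and it says nothing about what mixtures can achieve.

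This paper gives matching lower bounds and constructions for every exponential growth rate, for Gaussian noise and fixed ranks. Section 2 sets up the problem, and the analysis then has three steps.

1. **We compute the optimal free energy (Section 3).** The bound covers arbitrary factorized components and arbitrary rotation invariant priors. A Gaussian mixture with Gaussian priors attains it to leading order.

2. **We derive a recovery condition for a given signal (Section 4.1).** The principal components compete for the same mixture, so the condition involves all the signal strengths. When it holds, the posterior mean is asymptotically a truncated shrinkage SVD.

3. **We find the price of optimal recovery (Section 4.2).** The threshold that guarantees recovery of all rank-$H^*$ signals decreases continuously from $\underline\tau$ to $\sqrt\alpha$. It arrives there exactly at $\kappa=H^*\kappa_*$.

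To our knowledge, no sharp recovery threshold was previously known for VB-PCA with exponentially large mixtures. Section 5 discusses related work and the scope of the results, and Section 6 concludes. The appendices contain the proofs.

## 2. Formulation

### 2.1 Probabilistic Matrix Factorization

Let $V\in\mathbb R^{L\times M}$, with $L\le M$, have singular values $\gamma_1\ge\gamma_2\ge\cdots$ and left and right singular vectors $\omega_{b_h},\omega_{a_h}$. The model is

$$p(V|A,B)=(2\pi\sigma^2)^{-LM/2}\exp\Big(-\frac{\|V-BA^\top\|_{\rm Fro}^2}{2\sigma^2}\Big),\qquad A\in\mathbb R^{M\times H},\quad B\in\mathbb R^{L\times H}.$$

The usual priors make the columns independent, with $a_h\sim\mathcal N(0,c_{a_h}^2I)$ and $b_h\sim\mathcal N(0,c_{b_h}^2I)$. We optimize over any class $\mathcal P$ of densities $p(A)p(B)$ that contains all these Gaussian priors and whose members are invariant under $A\mapsto OA$ and $B\mapsto O'B$ for orthogonal $O,O'$. For example, $\mathcal P$ may also contain priors with hyperpriors on the variances.

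### 2.2 Mixture Variational Approximation

An *$N$-mixture* is a distribution

$$r(A,B)=\sum_{z=1}^N w_z\,r_z^A(A)\,r_z^B(B)$$

with arbitrary weights and factors. *Mixture EVB* minimizes the free energy

$$F=-\mathbb E_r\log p(V|A,B)+\mathrm{KL}(r\|p)$$

over $N$-mixtures $r$, priors $p\in\mathcal P$, and $\sigma^2>0$. Ordinary EVB is the case $N=1$ with Gaussian priors.

A *solution* is any sequence $(\hat r,\hat p,\hat\sigma)$ whose free energy is within $o(M)$ of the infimum. Our results hold for all solutions.

The estimator is $\widehat U=\mathbb E_{\hat r}[BA^\top]$. Averaging over mixture components can create many tiny singular values, so we let $\widehat H_\varepsilon$ count the singular values of $\widehat U$ above $\varepsilon\sqrt M$. We say that the method

- *recovers the rank* if, for every sufficiently small $\varepsilon>0$, eventually $\widehat H_\varepsilon=H^*$;
- *misses a component* if, for every $\varepsilon>0$, eventually $\widehat H_\varepsilon<H^*$.

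### 2.3 Large-Scale Limit

We assume throughout that $V=U^*+\mathcal E$, where $\mathcal E$ has independent $\mathcal N(0,\sigma^{*2})$ entries. The nonzero singular values of $U^*$ are $\sigma^*\sqrt{M\nu_h}$, with $\nu_1\ge\dots\ge\nu_{H^*}>0$. The quantities $H$, $H^*$, $\nu_h$ and $\sigma^*$ are fixed, while

$$M\to\infty,\qquad L/M\to\alpha\in(0,1],\qquad (\log N)/L\to\kappa\in[0,\infty).$$

Put $\overline y=(1+\sqrt\alpha)^2$ and $\underline y=(1-\sqrt\alpha)^2$. Let $\mu$ be the Marčenko–Pastur law, with density $\sqrt{(y-\underline y)(\overline y-y)}/(2\pi\alpha y)$ on $[\underline y,\overline y]$. Define

$$x(\nu)=(1+\nu)\Big(1+\frac\alpha\nu\Big),\qquad g(\nu)=\frac12\Big(\nu-\log(1+\nu)-\alpha\log\Big(1+\frac\nu\alpha\Big)\Big).$$

The EVB threshold $\underline\tau>\sqrt\alpha$ is the unique positive zero of $g$. Let $m$ be the number of strengths $\nu_h$ exceeding $\sqrt\alpha$.

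**Proposition 1** (Marčenko and Pastur, 1967; Benaych-Georges and Nadakuditi, 2012) *Almost surely, the empirical distribution of $\gamma_h^2/(M\sigma^{*2})$ converges to $\mu$. For fixed $h$, this quantity converges to $x(\nu_h)$ if $h\le m$, and to $\overline y$ otherwise.*

This is the only property of the data that we use.

## 3. Analytic Form of the Free Energy

For $\lambda\in[0,1]$, $\rho\in[0,1)$ and $0\le t\le\overline t:=\overline y^{\,-1/2}$, define

$$j_\lambda(\rho)=\int_0^\rho\frac{(s-\lambda)_+}{1-s^2}\,ds,\qquad J_\lambda(t)=\alpha\int j_\lambda(t\sqrt y)\,d\mu(y),$$

$$R_\lambda(t)=\int\big(\operatorname{artanh}(t\sqrt y)-\operatorname{artanh}\lambda\big)_+\,d\mu(y).$$

Primes on $j_\lambda$ and $J_\lambda$ denote derivatives in $\rho$ and $t$. With $t_h=x(\nu_h)^{-1/2}$, set

$$\mathcal G_k=\sum_{h=1}^k g(\nu_h)+\min_{0\le\lambda\le1}\Big\{\alpha\kappa\lambda+\sum_{h=1}^kJ_\lambda(t_h)\Big\},\qquad 0\le k\le m.\tag{1}$$

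The minimum is attained at the *water level*

$$\lambda_k=\min\Big\{\lambda\in[0,1]:\ \sum_{h=1}^kR_\lambda(t_h)\le\kappa\Big\}.$$

Let $F_0$ be the negative log likelihood of the pure noise model, minimized over $\sigma^2$. Our first result is proved in Appendix B.

**Theorem 2** *In the setting of Section 2, almost surely $\hat\sigma\to\sigma^*$ and*

$$\frac{F_0-\inf F}{M}\longrightarrow\max_{0\le k\le\min(H,m)}\mathcal G_k .$$

The first sum in (1) is the gain of ordinary EVB from keeping $k$ components. The second term is the gain from mixing. It arises in the *noise* directions: along a direction with rescaled eigenvalue $y$, the coordinates of $a_h$ and $b_h$ interact with strength $t_h\sqrt y$. The mixture that we construct correlates exactly those pairs whose interaction exceeds the water level.

## 4. Performance Analysis

In this section we assume $H\ge H^*$.

### 4.1 Recovery Condition for a Given Signal

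The following theorem is proved in Appendix C.

**Theorem 3** *In the setting of Section 2, the following hold almost surely.*

*(i) The $(m+1)$-th singular value of $\widehat U$ is $o(\sqrt M)$. In particular, a component is missed if $m<H^*$.*

*Suppose now that $m=H^*\ge1$, and put $\delta=\mathcal G_{H^*}-\mathcal G_{H^*-1}$.*

*(ii) If $\delta>0$, the rank is recovered. Moreover,*

$$\Big\|\widehat U-\sum_{h=1}^{H^*}\hat\gamma_h\omega_{b_h}\omega_{a_h}^\top\Big\|_{\rm op}=o(\sqrt M),\qquad\text{where}\qquad\frac{\gamma_h\hat\gamma_h}{M\sigma^{*2}}=\nu_h-t_hJ'_{\lambda_{H^*}}(t_h)>0.\tag{2}$$

*(iii) If $\delta<0$, and either $\kappa=0$ or the value $\nu_{H^*}$ is not repeated, then a component is missed.*

Selecting the rank by comparing free energies leads to the same criterion. When $m=H^*$, Theorem 2 and Lemma 11 show that model rank $H^*$ improves on model rank $H^*-1$ by an amount of order $M$ if and only if $\delta>0$. This holds for repeated strengths too.

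For $\kappa=0$, we have $\delta=g(\nu_{H^*})$ and $J'_{\lambda_{H^*}}(t_h)=0$. Subexponential mixtures therefore have the same threshold and shrinkage as ordinary EVB.

For $\kappa\ge\sum_hR_0(t_h)$, the right side of the second formula in (2) is $\nu_h-\alpha/\nu_h$. This is the optimal shrinkage for Frobenius loss (Shabalin and Nobel, 2013; Gavish and Donoho, 2017).

### 4.2 Sharp Threshold and the Price of Optimality

Define

$$\kappa_*=R_0(\overline t)=\int\operatorname{artanh}\sqrt{y/\overline y}\;d\mu(y).\tag{3}$$

Our main theorem and its corollary are proved in Appendix D.

**Theorem 4** *In the setting of Section 2, fix $H\ge H^*\ge1$. Evaluate $\delta$ by formula (1) at $\nu_1=\dots=\nu_{H^*}=\nu$. This function of $\nu\ge\sqrt\alpha$ has a unique zero $\underline\tau_\kappa$, with the following properties.*

*(i) For every rank-$H^*$ signal with $\nu_{H^*}>\underline\tau_\kappa$, mixture EVB almost surely recovers the rank.*

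*(ii) For every $0<\nu<\underline\tau_\kappa$, there is a rank-$H^*$ signal with $\nu_{H^*}=\nu$ for which it almost surely misses a component.*

*(iii) The map $\kappa\mapsto\underline\tau_\kappa$ is continuous, equals $\underline\tau$ at $\kappa=0$, and is strictly decreasing on $[0,H^*\kappa_*]$. Furthermore,*

$$\underline\tau_\kappa=\sqrt\alpha\qquad\text{if and only if}\qquad\kappa\ge H^*\kappa_* .$$

**Corollary 5** *As $\kappa\uparrow H^*\kappa_*$,*

$$\underline\tau_\kappa-\sqrt\alpha\ \sim\ \sqrt\alpha\,\Big(\frac{3\overline y}{4H^*}\Big)^{1/3}(H^*\kappa_*-\kappa)^{2/3}.$$

*For $\alpha=1$, we have $\kappa_*=(4C_{\rm Cat}-2)/\pi\approx0.5296$, where $C_{\rm Cat}$ is Catalan's constant.*

## 5. Discussion

### 5.1 Why Common Information Appears

Consider a square matrix with one spike at the spectral limit. The positive local solution of EVB loses to the null solution by $-g(1)L=(\log2-\frac12)L$ to leading order. If the classical gain of $\log N$ were attainable, about $1.213^L$ components would close this deficit. Theorem 4 shows that about $1.698^L$ are needed.

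The two exponents measure different things. At the spectral limit, our construction with $\lambda=0$ consists, in the noise directions, of Gaussian pairs with correlations $\rho=\sqrt{y/\overline y}$. The deficit is the sum of their mutual informations $-\frac12\log(1-\rho^2)$. A mixture label, however, must make the two members of each pair conditionally independent. The least information that achieves this is the common information of Wyner (1975), which equals $\operatorname{artanh}\rho$ for a Gaussian pair (Xu et al., 2016). Averaging it gives (3).

### 5.2 Relation to Earlier Work

Sula and Gastpar (2019) solved a relaxed common information problem for a fixed Gaussian source by reverse water-filling. The allocation in (1) has the same form, and Lemma 7 is a variational counterpart of their result. Our random mixture is Wyner's soft-covering construction, analyzed as in Hayashi (2006). Treating a few leading directions separately from the bulk is familiar from spherical integrals (Guionnet and Husson, 2022). For general decompositions into near-product measures, see Eldan and Gross (2018) and Austin (2020).

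These results do not determine the PCA threshold. The posterior here is not Gaussian, its prior is optimized, and different mixture components may use different subspaces and scales. Appendices B.2 and B.3 show that these freedoms give no gain beyond (1).

### 5.3 Scope

The lower bound concerns global minimization of the free energy with estimated priors, and is not a computational hardness result. The method of Hoyle (2008) and the local-EVB rule of Nakajima et al. (2015) reach $\sqrt\alpha$ cheaply by using other selection rules.

We keep $H$ fixed, whereas the theorem of Nakajima et al. for $N=1$ allows $H$ to grow. We also leave the boundary case $\delta=0$ undecided.

## 6. Conclusion

For Gaussian noise and fixed ranks, relaxing independence does remove the gap between the EVB threshold and the spectral limit. With mixtures of factorized distributions, any improvement takes exponentially many components. Theorem 4 gives the exact exchange between the exponent and the guaranteed threshold, and common information determines the exponent at which the gap closes.

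## Appendix A. Useful Relations

Put $D_\lambda=J_0-J_\lambda$. For $\nu\ge\sqrt\alpha$, put $\Lambda(\nu)=g(\nu)-g(\alpha/\nu)$.

**Lemma 6**

*(a) $J_\lambda(t)$ is continuous on $[0,1]\times[0,\overline t]$ and jointly convex in $(\lambda,\log t)$. Also $\partial_\lambda J_\lambda=-\alpha R_\lambda$.*

*(b) $D_\lambda(t)$ is nonnegative and nondecreasing in both arguments. It is strictly increasing in $\lambda\in[0,t\sqrt{\overline y}]$.*

*(c) If $0<\theta\le\sqrt\alpha$ and $t=x(\theta)^{-1/2}$, then $tJ_0'(t)=\theta$ and $J_0(t)=-g(\theta)$.*

*(d) If $\nu\ge\sqrt\alpha$ and $t=x(\nu)^{-1/2}$, then*

$$g(\nu)+J_\lambda(t)=\Lambda(\nu)-D_\lambda(t),\qquad tJ_\lambda'(t)\le\alpha/\nu.$$

*The function $\Lambda$ is strictly increasing, and $\Lambda(\sqrt\alpha+\epsilon)\sim2\epsilon^3/(3\sqrt\alpha\,\overline y)$ as $\epsilon\downarrow0$.*

**Proof.** Let

$$d(\lambda\|\rho)=\frac{1+\lambda}2\log\frac{1+\lambda}{1+\rho}+\frac{1-\lambda}2\log\frac{1-\lambda}{1-\rho}.$$

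This binary KL divergence is jointly convex, and $j_\lambda(\rho)=\min_{\rho\le\rho'\le1}d(\lambda\|\rho')$. Hence $j$ is jointly convex and nondecreasing in $\rho$, which gives the convexity in (a). The remaining claims in (a) and (b) follow by integration from

$$\partial_\lambda j_\lambda(\rho)=-(\operatorname{artanh}\rho-\operatorname{artanh}\lambda)_+,\qquad j_0(\rho)-j_\lambda(\rho)=\int_0^\rho\frac{\min(s,\lambda)}{1-s^2}\,ds.$$

The logarithmic singularities at $t\sqrt y=1$ are $\mu$-integrable.

For (c), the Stieltjes transform of $\mu$ gives, at $x=x(\theta)$,

$$tJ_0'(t)=\alpha\int\frac{y\,d\mu(y)}{x-y}=\frac{x-1-\alpha-\sqrt{(x-1-\alpha)^2-4\alpha}}2=\theta .$$

Since $g'(\theta)=\theta x'(\theta)/(2x(\theta))$, the sum $J_0(t)+g(\theta)$ is constant. It tends to zero as $\theta\to0$.

Part (d) follows from (c), the symmetry $x(\nu)=x(\alpha/\nu)$, and

$$\Lambda'(\nu)=\frac{(\nu-\alpha/\nu)(1-\alpha/\nu^2)}{2x(\nu)}.\qquad\blacksquare$$

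By (a), $\lambda_k$ attains the minimum in (1), and

$$\lambda_k\sum_{h\le k}R_{\lambda_k}(t_h)=\lambda_k\kappa.\tag{4}$$

## Appendix B. Proof of Theorem 2

### B.1 Gaussian Pairs

We define a law $\pi_{\lambda,\rho}$ for a pair $(a,b)\in\mathbb R^2$. If $\rho\le\lambda$, it is standard Gaussian, and we put $\zeta=0$. Otherwise $(a,b)=(\zeta+\xi,\zeta+\xi')$, where $\zeta,\xi,\xi'$ are independent centered Gaussians with

$$\operatorname{Var}\zeta=\frac{\rho-\lambda}{1-\rho^2},\qquad\operatorname{Var}\xi=\operatorname{Var}\xi'=\frac{1+\lambda}{1+\rho}.$$

In the latter case, the covariance matrix $\Sigma$ has eigenvalues $(1-\lambda)/(1-\rho)$ and $(1+\lambda)/(1+\rho)$. In both cases, with $c=(\operatorname{artanh}\rho-\operatorname{artanh}\lambda)_+$,

$$\mathbb E\,ab=j'_\lambda(\rho),\quad\mathbb E\,a^2=\mathbb E\,b^2=1+\rho j_\lambda'(\rho),\quad\tfrac12\log\det\Sigma=j_\lambda(\rho)+\lambda c,\quad I(\zeta;a,b)=c.\tag{5}$$

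**Lemma 7** *Let $p$ be the standard Gaussian law of a pair of vectors $(a,b)$, and let $r$ be an $N$-mixture with $\mathrm{KL}(r\|p)<\infty$. For $\rho_i\in[0,1)$ and $\lambda\in[0,1]$,*

$$\mathbb E_r\sum_i\rho_ia_ib_i-\mathrm{KL}(r\|p)\le\lambda\log N+\sum_ij_\lambda(\rho_i).$$

**Proof.** Let $\pi=\bigotimes_i\pi_{\lambda,\rho_i}$, with standard Gaussian factors on any unpaired coordinates. Write $r_z$ for the components of $r$. Since $r\ge w_zr_z$,

$$\mathrm{KL}(r\|p)\ge\sum_zw_z\mathrm{KL}(r_z\|p)-\log N.$$

Also $\mathrm{KL}(r\|p)\ge\mathbb E_r\log(\pi/p)$. Combining these bounds with weights $\lambda$ and $1-\lambda$, it suffices to prove

$$\lambda\mathrm{KL}(q\|p)+(1-\lambda)\mathbb E_q\log\frac\pi p-\mathbb E_q\sum_i\rho_ia_ib_i\ge-\sum_ij_\lambda(\rho_i)\tag{6}$$

whenever $a$ and $b$ are independent under $q$.

By the maximum entropy bound, $\mathrm{KL}(q\|p)$ is at least the sum over coordinates of $\frac12(\text{mean}^2+v-1-\log v)$, where $v$ is the variance. We may therefore consider one pair, with means $\bar a,\bar b$ and variances $v_1,v_2$.

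If $\rho\le\lambda$, its contribution is at least $\lambda(\bar a^2+\bar b^2)/2-\rho\bar a\bar b\ge0$.

If $\rho>\lambda$, put $\eta=(\rho-\lambda)/(1+\lambda)$ and $c_0=\frac{1-\lambda}2\log\frac{1-\rho^2}{1-\lambda^2}$. Then

$$(1-\lambda)\log(\pi_{\lambda,\rho}/p)=c_0+\eta ab+\tfrac12\lambda\eta(a^2+b^2).$$

Since $\rho-\eta=\lambda(1+\eta)$, the contribution is at least

$$c_0+\frac{\lambda(1+\eta)}2(\bar a-\bar b)^2+\frac\lambda2\sum_{l=1}^2\big((1+\eta)v_l-1-\log v_l\big)\ge c_0+\lambda\log(1+\eta)=-d(\lambda\|\rho).$$

This proves (6). ∎

### B.2 Reduction to Finite Dimension

Call a deterministic sequence $W\in\mathbb R^{L\times M}$ *regular* if the eigenvalues of $WW^\top/M$ have the limits described in Proposition 1, for some finite list $\nu_1\ge\dots\ge\nu_m>\sqrt\alpha$. With $U=BA^\top$, define

$$G_W(r,p)=\mathbb E_r\big[\langle W,U\rangle-\tfrac12\|U\|^2_{\rm Fro}\big]-\mathrm{KL}(r\|p).$$

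**Lemma 8** *For regular $W$,*

$$M^{-1}\sup_{r,p}G_W(r,p)\to\mathcal G(W):=\max_{k\le\min(H,m)}\mathcal G_k.$$

*Here $r$ ranges over $N$-mixtures. The limit is the same whether $p$ ranges over the Gaussian priors or over all invariant priors.*

We prove the upper bound here and in B.3, and the lower bound in B.4.

Fix $n\ge\max(H,m)$. By rotating, assume $W/\sqrt M=\Gamma_0\oplus\Gamma_1$ is rectangular diagonal with entries $u_1\ge u_2\ge\cdots$, where $\Gamma_0$ is $n\times n$. Let $\Gamma=\lim\Gamma_0$. Note that $\|\Gamma_1\|_{\rm op}\to\sqrt{\overline y}$.

We may assume $\mathrm{KL}(r\|p)<\infty$. Split $A$ into its first $n$ rows $A_0$ and its remaining rows $A_1$, and put

$$S_A=(A_1^\top A_1)^{1/2},\qquad\tilde A=A_1S_A^{-1},\qquad P=A_0S_A^{-1},\qquad X=I+P^\top P.$$

Define $S_B,\tilde B,Q,Y$ from $B$ in the same way. With $Z=S_BS_A/\sqrt M$,

$$\langle W,U\rangle/M=\langle\Gamma_0,QZP^\top\rangle+\langle\Gamma_1,\tilde BZ\tilde A^\top\rangle,\qquad\|U\|_{\rm Fro}^2/M=\operatorname{tr}(Z^\top YZX).$$

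**Conditioning.** Condition on $\mathcal Y=(A_0,S_A,B_0,S_B)$. Under $p$, the frames $\tilde A,\tilde B$ are then independent and uniform. Under $r$, their conditional law is still an $N$-mixture, because $\mathcal Y$ consists of a function of $A$ and a function of $B$. Define

$$\Psi_M(Z)=\sup_{\tilde r}\Big\{\mathbb E_{\tilde r}\langle\Gamma_1,\tilde BZ\tilde A^\top\rangle-M^{-1}\mathrm{KL}(\tilde r\|\text{uniform})\Big\},$$

where $\tilde r$ ranges over $N$-mixtures on pairs of orthonormal frames. This function depends only on the singular values $s=(s_h)$ of $Z$. It vanishes at zero and is Lipschitz uniformly in $M$. The chain rule and the Gibbs variational inequality give

$$G_W(r,p)\le\log\mathbb E_pe^{M\Xi_M(P,Q)},\quad\Xi_M=\sup_Z\big\{\langle\Gamma_0,QZP^\top\rangle-\tfrac12\operatorname{tr}(Z^\top YZX)+\Psi_M(Z)\big\}.\tag{7}$$

**The bulk directions.** For $\tau>-\alpha$, put

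$$\varphi(\tau)=\tau-\tfrac12\log(1+\tau)-\tfrac\alpha2\log(1+\tau/\alpha),\qquad\ell(\tau)=\sqrt{(1+\tau)(\alpha+\tau)},$$

and define

$$\Psi(s)=\min_{\lambda,\tau_1,\dots,\tau_H}\Big\{\alpha\kappa\lambda+\sum_h\big(\varphi(\tau_h)+J_\lambda(t_h)\big):\ t_h=\frac{s_h}{\ell(\tau_h)}\le\overline t\Big\}.\tag{8}$$

Until the end of B.3, $t_h$ denotes the variable in (8). The minimum exists because $\varphi\ge0$ diverges at both ends of its domain. Requiring $t_h<\overline t$ does not change the infimum, so $\Psi$ is upper semicontinuous. Taking $\tau_h=\sqrt{\overline y}\,s_h$ shows that $\Psi(s)\le\text{const}\cdot(1+|s|)$.

**Lemma 9** *$\limsup_M\Psi_M(s)\le\Psi(s)$.*

**Proof.** Take $Z=\operatorname{diag}(s)$, and fix $\lambda$ and $\tau_h$ with all $t_h<\overline t$. Multiply $\tilde A$ and $\tilde B$ on the right by fresh independent matrices, distributed as $S_A$ and $S_B$ are under standard Gaussian priors. The resulting law is an $N$-mixture. Its divergence from the standard Gaussian law equals $\mathrm{KL}(\tilde r\|\text{uniform})$. The fresh matrices have means $e_AI$ and $e_BI$, with $e_A\sim\sqrt M$ and $e_B\sim\sqrt L$.

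Next scale the two $h$-th columns by $\sqrt{1+\tau_h}$ and $\sqrt{1+\tau_h/\alpha}$. Their expected squared norms before scaling are $M-n$ and $L-n$. The divergence therefore increases by $M\sum_h\varphi(\tau_h)+o(M)$.

In the new variables, $M\,\mathbb E\langle\Gamma_1,\tilde BZ\tilde A^\top\rangle=\mathbb E\sum_{h,i}\rho_{hi}a_{hi}b_{hi}$, where

$$\rho_{hi}=\frac{Ms_hu_i}{e_Ae_B\sqrt{(1+\tau_h)(1+\tau_h/\alpha)}}=(1+o(1))\,t_hu_i,\qquad n<i\le L.$$

These numbers are eventually bounded away from one. Lemma 7 and the convergence to $\mu$ now give the claim, with errors independent of $\tilde r$. ∎

**The leading directions.** The function $\Xi_M$ depends only on $PP^\top$ and $QQ^\top$. These depend only on the column spaces of $A$ and $B$, which are uniform under every invariant prior. We may thus evaluate (7) under standard Gaussian priors.

Given $S_A$, the rows of $P$ are then independent $\mathcal N(0,S_A^{-2})$. Integrating over the Wishart law of $S_A^2$ shows that $P$ has density $c_M(\det X)^{-M/2}$, with $\log c_M=O(\log M)$. The case $M=n+H$ shows that $(\det X)^{-(n+H)/2}$ is integrable. The same statements hold for $Q$, with $L$ in place of $M$. Hence

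$$\frac{\sup G_W}M\le\sup_{P,Q}\Big\{\Xi_M-\frac{M-n-H}{2M}\log\det X-\frac{L-n-H}{2M}\log\det Y\Big\}+o(1).$$

Rotating $P$ and $Q$ on the right lets us take $Z=\operatorname{diag}(s)$ with $s\ge0$. Since

$$\operatorname{tr}(ZYZX)\ge|s|^2+\|QZP^\top\|_{\rm Fro}^2,$$

the objective tends to $-\infty$ as $(P,Q,s)\to\infty$, uniformly for large $M$. It is zero at the origin, so its near-maximizers are bounded. By Lemma 9 and the Lipschitz bound, $\limsup M^{-1}\sup G_W\le\max\Phi$, where

$$\Phi(P,Q,s)=\operatorname{tr}(ZQ^\top\Gamma P)-\tfrac12\operatorname{tr}(ZYZX)-\tfrac12\log\det X-\tfrac\alpha2\log\det Y+\Psi(s).$$

This maximum exists by the same growth bound and upper semicontinuity.

### B.3 Solution of the Finite-Dimensional Problem

**Lemma 10** *$\max\Phi\le\mathcal G(W)$.*

**Proof.** First suppose that all diagonal entries of $\Gamma$ exceed $\sqrt{\overline y}$. Write them as $\sqrt{x(\nu_i)}$ with $\nu_i>\sqrt\alpha$.

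Take a maximizer. If $s_h=0$, deleting the $h$-th columns of $P$ and $Q$ cannot increase either determinant and changes no other term. We may therefore assume that all $s_h>0$. If no column remains, the value is $0=\mathcal G_0$.

*Step 1: differentiability.* Let $(\lambda,\tau,t)$ attain (8) at $s$. Since $\varphi'=\tau\ell'/\ell$, the function $\varphi$ is smooth and convex in $\log\ell(\tau)$, with derivative $\tau$. By Lemma 6(a), the objective in (8) is jointly convex in $(\log s,\log t,\lambda)$. Thus $\Psi$ is convex in $\log s$.

Freezing $(\lambda,t)$ gives a smooth upper bound that touches $\Psi$ at $s$. Consequently $\Psi$ is differentiable there, with $s_h\partial_h\Psi=\tau_h$. Optimality in (8) also shows that $\lambda$ minimizes $\alpha\kappa\lambda+\sum_hJ_\lambda(t_h)$, and that

$$\tau_h=t_hJ_\lambda'(t_h)\qquad\text{whenever }t_h<\overline t.\tag{9}$$

*Step 2: diagonal multipliers.* Define

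$$K_A=ZYZ+X^{-1},\qquad K_B=ZXZ+\alpha Y^{-1},\qquad T=YZX-Q^\top\Gamma P.$$

Stationarity in $P$, $Q$ and $s$ reads

$$\Gamma QZ=PK_A,\qquad\Gamma PZ=QK_B,\qquad s_hT_{hh}=\tau_h.\tag{10}$$

Multiplying the first two equations by $P^\top$ and $Q^\top$ gives $K_A=I+T^\top Z$ and $K_B=\alpha I+TZ$. Both matrices are symmetric, so

$$T_{hk}s_k=T_{kh}s_h,\qquad T_{kh}s_k=T_{hk}s_h.$$

Thus $T_{hk}=0$ when $s_h\ne s_k$, and $T$ is symmetric on each block of equal $s_h$. A common right rotation of $P$ and $Q$ within these blocks preserves $\Phi$ and diagonalizes $T$. The rotated point is again a maximizer, so (10) yields

$$K_A=\operatorname{diag}(1+\tau_h),\qquad K_B=\operatorname{diag}(\alpha+\tau_h).$$

*Step 3: orthogonal columns.* The columns of $P$ and $Q$ now satisfy

$$\Gamma p_h=t_h^{-1}p_h,\qquad q_h=\sqrt{\frac{1+\tau_h}{\alpha+\tau_h}}\;p_h.$$

If $t_h=\overline t$, both columns vanish by our assumption on $\Gamma$. Columns with different $t_h$ are orthogonal. Indices sharing a value $t_h<\overline t$ also share $\tau_h$ and $s_h$, by (9). A further rotation within each such group makes its columns orthogonal without changing $K_A$ or $K_B$. Hence we may take $X$ and $Y$ diagonal.

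*Step 4: evaluation.* Put $\theta_h=s_h^2X_{hh}Y_{hh}>0$. The definitions of $K_A$ and $K_B$ give

$$(1+\tau_h)X_{hh}=1+\theta_h,\qquad(\alpha+\tau_h)Y_{hh}=\alpha+\theta_h.$$

It follows that $t_h^{-2}=x(\theta_h)$ and

$$s_hq_h^\top\Gamma p_h=(1+\tau_h)|p_h|^2=\theta_h-\tau_h.$$

Substitution gives

$$\max\Phi=\min_{\lambda\in[0,1]}\Big\{\alpha\kappa\lambda+\sum_h\big(g(\theta_h)+J_\lambda(t_h)\big)\Big\}.$$

By Lemma 6(c), a summand with $\theta_h\le\sqrt\alpha$ is nonpositive for every $\lambda$, so we can drop it.

If $\theta_h>\sqrt\alpha$, then $t_h<\overline t$. Equation (9) and Lemma 6(d) give $\tau_h\le\alpha/\theta_h<\theta_h$, so $p_h\ne0$. The $k\le H$ remaining columns are therefore orthogonal eigenvectors of $\Gamma^2$ with eigenvalues $x(\theta_h)$. Hence the $i$-th largest of these $\theta_h$ is at most $\nu_i$. Each remaining summand increases with $\theta_h$, by Lemma 6(b) and (d). We conclude that $\max\Phi\le\mathcal G_k$.

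For general $\Gamma$, apply this bound to $\Gamma+\epsilon I$ and let $\epsilon\downarrow0$ at each fixed $(P,Q,s)$. For $i>m$, the strength $\nu_i$ tends to $\sqrt\alpha$. Its limiting summand $g(\sqrt\alpha)+J_\lambda(\overline t)$ is nonpositive and can be dropped. ∎

### B.4 A Mixture Attaining the Bound

Fix $k\le\min(H,m)$. Let the other $H-k$ columns follow their priors, with variances so small that their contribution is $o(1)$. This already handles $k=0$.

For $h\le k$, let $t_h=x(\nu_h)^{-1/2}$, $\lambda=\lambda_k$, and $\tau_h=t_hJ'_\lambda(t_h)<\nu_h$. Rescale the columns so that

$$U=M^{-1/2}\sum_{h\le k}t_hb_ha_h^\top,$$

and give $a_h$ and $b_h$ prior variances $1+\nu_h$ and $1+\nu_h/\alpha$.

Define a Gaussian law $\bar r$ as follows. The pairs $(a_{hi},b_{hi})$ with $n<i\le L$ are independent with laws $\pi_{\lambda,t_hu_i}$. All other coordinates are independent with variance one. They are centered, except that $a_{hh}$ and $b_{hh}$ have mean $\sqrt{M(\nu_h-\tau_h)}$.

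By (5), up to errors $o(M)$,

$$\mathbb E|a_h|^2=M(1+\nu_h),\qquad\mathbb E|b_h|^2=M(\alpha+\nu_h),\qquad\mathbb E\langle W,U\rangle=M\sum_h\nu_h.$$

Moreover, $\operatorname{Cov}(|a_h|^2,|b_h|^2)=O(L)$, and $\langle\mathbb Eb_ha_h^\top,\mathbb Eb_{h'}a_{h'}^\top\rangle=O(L)$ for $h\ne h'$. Therefore $\mathbb E\|U\|_{\rm Fro}^2=M\sum_h\nu_h+o(M)$. The Gaussian divergence formula and (5) give

$$\frac{\mathrm{KL}(\bar r\|p)}M\to\sum_h\Big(\tfrac12\log(1+\nu_h)+\tfrac\alpha2\log(1+\nu_h/\alpha)-J_\lambda(t_h)-\alpha\lambda R_\lambda(t_h)\Big).$$

By (4), $G_W(\bar r,p)/M\to\mathcal G_k$.

It remains to replace $\bar r$ by an $N$-mixture. Let $\zeta$ collect the shared variables of all the pairs. Given $\zeta$, the matrices $A$ and $B$ are independent Gaussians. The information density $\imath=\log\big(\bar r(A,B|\zeta)/\bar r(A,B)\big)$ satisfies

$$\mathbb E\,\imath=L\sum_hR_\lambda(t_h)+o(L)\le\log N+o(L),\qquad\operatorname{Var}\imath\le kL.$$

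The variance bound holds because $\imath$ is a sum of at most $kL$ independent information densities of scalar Gaussian channels, each of variance at most one.

Draw independent copies $\zeta_1,\dots,\zeta_N$, and let $r_N=N^{-1}\sum_z\bar r(\cdot|\zeta_z)$. By symmetry and Jensen's inequality over $\zeta_2,\dots,\zeta_N$,

$$\mathbb E\,\mathrm{KL}(r_N\|\bar r)\le\mathbb E\log(1+e^{\imath}/N)\le\log2+(\mathbb E\,\imath-\log N)_++\sqrt{kL}=o(M).$$

Since $\mathbb Er_N=\bar r$,

$$\mathbb E\,G_W(r_N,p)=G_W(\bar r,p)-\mathbb E\,\mathrm{KL}(r_N\|\bar r).$$

Some realization therefore has gain at least $M\mathcal G_k-o(M)$. This completes the proof of Lemma 8. ∎

### B.5 Noise Variance

After rescaling $B$ by $\sigma$,

$$F=\frac{LM}2\log(2\pi\sigma^2)+\frac{\|V\|_{\rm Fro}^2}{2\sigma^2}-G_{V/\sigma}.$$

The first two terms have minimum $F_0$, attained at $\sigma_0^2=\|V\|_{\rm Fro}^2/(LM)\to\sigma^{*2}$. Since $U$ has rank at most $H$, we have $0\le\sup G_{V/\sigma}\le H\gamma_1^2/(2\sigma^2)$. Every solution thus satisfies

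$$\log(\hat\sigma^2/\sigma_0^2)+(1-O(1/L))\,\sigma_0^2/\hat\sigma^2-1\le o(1),$$

which forces $\hat\sigma/\sigma_0\to1$. Both $V/\hat\sigma$ and $V/\sigma_0$ are then regular, with the strengths of Proposition 1. Applying Lemma 8 to these two sequences bounds $F_0-\inf F$ from above and below, and proves Theorem 2. ∎

## Appendix C. Proof of Theorem 3

**Lemma 11** *Let $\lambda(w)$ be the least $\lambda$ with $\sum_{h<k}R_\lambda(t_h)+wR_\lambda(t_k)\le\kappa$. Then*

$$\mathcal G_k-\mathcal G_{k-1}=\Lambda(\nu_k)-\int_0^1D_{\lambda(w)}(t_k)\,dw.\tag{11}$$

*This increment is nonincreasing in $k$ and nondecreasing in each strength.*

**Proof.** Put

$$\Delta(w)=\max_\lambda\Big\{\sum_{h<k}D_\lambda(t_h)+wD_\lambda(t_k)-\alpha\kappa\lambda\Big\}.$$

By Lemma 6(d), the increment equals $\Lambda(\nu_k)-\Delta(1)+\Delta(0)$. The function $\Delta$ is convex. Its defining maximum is attained at $\lambda(w)$, so $D_{\lambda(w)}(t_k)$ is a subgradient. Integration gives (11).

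Adding a component or lowering a strength can only raise $\lambda(w)$. The monotonicity claims now follow from Lemma 6(b) and (d). ∎

We extract the posterior mean by perturbing the data. Let $W=V/\hat\sigma$ and $\tilde U=\widehat U/(\hat\sigma\sqrt M)$. For arbitrary sequences of unit vectors $e,f$ and small $\epsilon>0$, put

$$W^\epsilon=W+\epsilon\sqrt M\,ef^\top.$$

The solution has gain $M\mathcal G(W)+o(M)$ at $W$. Its gain at $W^\epsilon$ differs from this by exactly $\epsilon M\,e^\top\tilde Uf$.

By interlacing, every subsequence has a further subsequence along which $W^\epsilon$ is regular, with at most $m+1$ outliers. We can arrange this simultaneously for a sequence $\epsilon\downarrow0$. We can also make $(e^\top\omega_{b_h})(f^\top\omega_{a_h})$ converge to some $z_h$ for each $h\le m$. Along such a subsequence, Lemma 8 gives

$$\epsilon\limsup e^\top\tilde Uf\le\mathcal G(W^\epsilon)-\mathcal G(W).\tag{12}$$

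Write $u_h$ and $u_h^\epsilon$ for the limiting singular values of $W/\sqrt M$ and $W^\epsilon/\sqrt M$, and $\mathcal G^\epsilon_k$ for (1) computed from $W^\epsilon$. We have $|u_h^\epsilon-u_h|\le\epsilon$. A new outlier therefore has strength $\sqrt\alpha+O(\sqrt\epsilon)$, and contributes at most $O(\epsilon^{3/2})$ by Lemma 6(d). Hence

$$\mathcal G(W^\epsilon)\le\max_{k\le m}\mathcal G_k^\epsilon+o(\epsilon).\tag{13}$$

Each group of equal outliers is separated from the rest of the spectrum by a fixed gap. First-order perturbation theory for the symmetric dilation of $W$ gives

$$\sum_{h\in\text{group}}(u^\epsilon_h-u_h)=\epsilon\sum_{h\in\text{group}}z_h+O(\epsilon^2).\tag{14}$$

If $e$ is orthogonal to the left singular vectors of the group, the perturbation compresses to zero on that group. Each member then moves by $O(\epsilon^2)$.

**Parts (i) and (iii).** For (i), let $l=m$. For (iii), let $l$ be the number of strengths strictly above $\nu_{H^*}$. The hypotheses of (iii) give $\mathcal G_k<\mathcal G_l$ for $l<k\le m$. So in both cases the maximum in (13) can be restricted to $k\le l$ when $\epsilon$ is small.

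Take $e$ orthogonal to $\omega_{b_1},\dots,\omega_{b_l}$. The right side of (12) is then at most $o(\epsilon)$. Since $e$ and $f$ were otherwise arbitrary, the projection of $\tilde U$ off these $l$ vectors tends to zero in operator norm. Its $(l+1)$-th singular value therefore tends to zero.

**Part (ii).** By Lemma 11, $k=H^*$ is the unique maximizer of $\mathcal G_k$. Freezing $\lambda=\lambda_{H^*}$ in (1) gives

$$\mathcal G(W^\epsilon)-\mathcal G(W)\le\sum_{h\le H^*}\beta_h(u^\epsilon_h-u_h)+o(\epsilon).$$

Here $\beta_h$ is the derivative of $g(\nu)+J_\lambda(1/u)$ along $x(\nu)=u^2$ at $u_h$, namely

$$\beta_h=\frac{\nu_h-t_hJ_\lambda'(t_h)}{u_h}\ge\frac{\nu_h-\alpha/\nu_h}{u_h}>0.$$

These coefficients are constant on each group. By (12) and (14),

$$\limsup e^\top\Big(\tilde U-\sum_h\beta_h\omega_{b_h}\omega_{a_h}^\top\Big)f\le0.$$

Choosing $e,f$ as the top singular vectors of the matrix in parentheses proves (2), and hence recovery. ∎

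## Appendix D. Proof of Theorem 4 and Corollary 5

Let $\lambda(c,t)$ be the least $\lambda$ with $R_\lambda(t)\le c$. For equal strengths $\nu\ge\sqrt\alpha$ and $t=x(\nu)^{-1/2}$, formula (11) becomes

$$\delta(\nu,\kappa)=\Lambda(\nu)-\int_{H^*-1}^{H^*}D_{\lambda(\kappa/w,\,t)}(t)\,dw.\tag{15}$$

This function is jointly continuous by (1), and strictly increasing in $\nu$ by Lemma 6.

At $\nu=\sqrt\alpha$ it is nonpositive. It vanishes there exactly when $\lambda(\kappa/w,\overline t)=0$ for almost every $w$ in the interval, that is, when $\kappa\ge H^*\kappa_*$.

Since $D_\lambda\le J_0$, we also have $\delta(\nu,\kappa)\ge g(\nu)$, with equality when $\kappa=0$. There is thus a unique zero $\underline\tau_\kappa\in[\sqrt\alpha,\underline\tau]$. It is continuous in $\kappa$, and $\underline\tau_0=\underline\tau$.

If $\kappa<H^*\kappa_*$, then $\Lambda(\underline\tau_\kappa)>0$. At this strength, the water level in (15) is therefore positive on a set of $w$ of positive measure. Increasing $\kappa$ strictly lowers these levels, and so strictly increases (15) by Lemma 6(b). This proves (iii).

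For (i), Lemma 11 gives $\delta\ge\delta(\nu_{H^*},\kappa)>0$, and Theorem 3(ii) applies.

For (ii), the case $\nu\le\sqrt\alpha$ is Theorem 3(i). Otherwise take $\nu_{H^*}=\nu$, and choose any other strengths slightly larger. Continuity gives $\delta<0$, and Theorem 3(iii) applies. This proves Theorem 4. ∎

For the expansion in Corollary 5, write $\underline\tau_\kappa=\sqrt\alpha+\epsilon$, and take $(H^*-1)\kappa_*<\kappa<H^*\kappa_*$. Then $\lambda_{H^*-1}=0$. With $\lambda=\lambda_{H^*}>0$, the equation $\delta=0$ reads

$$H^*R_\lambda(t)=\kappa,\qquad\Lambda(\sqrt\alpha+\epsilon)=-\frac{H^*\alpha}2\int\log\big(1-\min(t\sqrt y,\lambda)^2\big)\,d\mu(y).$$

As $\kappa\uparrow H^*\kappa_*$, both $\epsilon$ and $\lambda$ tend to zero. Since $\mu$ has no atom at zero, Lemma 6(d) yields

$$\frac{2\epsilon^3}{3\sqrt\alpha\,\overline y}\sim\frac{H^*\alpha\lambda^2}2.\tag{16}$$

The derivative $R_0'(t)=\int\sqrt y\,(1-t^2y)^{-1}d\mu(y)$ is bounded up to $\overline t$, and $\overline t-t=O(\epsilon^2)=o(\lambda)$. Hence $R_\lambda(t)=\kappa_*-(1+o(1))\lambda$, so $H^*\lambda\sim H^*\kappa_*-\kappa$. Substituting this into (16) proves the expansion.

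For $\alpha=1$, substitute $y=4\sin^2\phi$ in (3):

$$\kappa_*=\frac2\pi\int_0^{\pi/2}\operatorname{artanh}(\sin\phi)\,(1+\cos2\phi)\,d\phi=\frac2\pi\,(2C_{\rm Cat}-1).$$

The first term is a standard integral for Catalan's constant, and the second follows by integration by parts. ∎

## References

T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56, 2020.

F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 111:120–135, 2012.

C. M. Bishop, N. D. Lawrence, T. Jaakkola, and M. I. Jordan. Approximating posterior distributions in belief networks using mixtures. In *Advances in Neural Information Processing Systems 10*, 1998.

R. Eldan and R. Gross. Decomposition of mean-field Gibbs distributions into product measures. *Electronic Journal of Probability*, 23, 2018.

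M. Gavish and D. L. Donoho. Optimal shrinkage of singular values. *IEEE Transactions on Information Theory*, 63:2137–2152, 2017.

A. Guionnet and J. Husson. Asymptotics of k dimensional spherical integrals and applications. *ALEA*, 19, 2022.

M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory*, 52:1562–1575, 2006.

D. C. Hoyle. Automatic PCA dimension selection for high dimensional data and small sample sizes. *Journal of Machine Learning Research*, 9:2733–2759, 2008.

T. S. Jaakkola and M. I. Jordan. Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*. Kluwer, 1998.

H. Li, Y. Golub, and X. Lu. Adaptive mixture variational inference for spike-and-slab regression. arXiv:2609.38656, 2026.

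V. A. Marčenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1:457–483, 1967.

S. Nakajima, R. Tomioka, M. Sugiyama, and S. D. Babacan. Condition for perfect dimensionality recovery by variational Bayesian PCA. *Journal of Machine Learning Research*, 16:3757–3811, 2015.

A. A. Shabalin and A. B. Nobel. Reconstruction of a low-rank matrix in the presence of Gaussian noise. *Journal of Multivariate Analysis*, 118:67–76, 2013.

E. Sula and M. Gastpar. On Wyner's common information in the Gaussian case. arXiv:1912.07083, 2019.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21:163–179, 1975.

G. Xu, W. Liu, and B. Chen. A lossy source coding interpretation of Wyner's common information. *IEEE Transactions on Information Theory*, 62:754–768, 2016.
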